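# One frozen mask makes a squeezed-light reservoir computer universal, at optimal order and shot cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric loop with data encoded in its pump phase was recently shown to be a universal reservoir computer in the limit of vanishing squeezing. We remove the limit. Two consecutive readings determine the pump phase exactly, so every stable loop with nonzero squeezing and any single mask is universal. The readout order needed to approximate an input character $E_n$ to accuracy $\epsilon$ is $\Theta(\|n\|_1+\log(1/\epsilon))$, and the shot cost per feature is $\Theta(\|n\|_2^2\epsilon^{-2})$. The previous cost bound was cubic in $1/\epsilon$ and exponential in $\|n\|_1$. When masks may be varied, we determine the reachable class exactly at every squeeze strength, which also corrects the earlier description. One mask never attains this class, settling an open question. Finally, we find the optimal no-go gap, a Chebyshev constant of a circular arc.

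## I. Introduction

A reservoir computer leaves its dynamics untrained and fits a readout to the measured response. Universality theorems for such machines usually concern a family of reservoirs, whose member is chosen after the target and the accuracy are known [2–4]. An experiment such as the pump-phase reservoir of Paparelle *et al.* [5] runs at one operating point with a finite number of shots [6]. We ask what one operating point can compute, and at what cost.

The closest earlier work is that of Soh [1], whose model we adopt. Soh found a conserved pump charge and expanded the readings in charge walks. His Theorem 1 has three clauses: a description of the class reached by order-$D$ readout, universality, and a lower bound on the distance to the first excluded charge sector. The first two require the squeeze strength $r$ to tend to zero. At the operating point of that paper, the quoted reconstruction residual is 10.8%. Whether one frozen mask gives the full reach is left open.

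Two other results bear on the problem. Martínez-Peña and Ortega [7] give conditions under which the full state trajectory of a quantum reservoir determines its input. Here one state variable is never measured. Zhang *et al.* [8] bound the Fourier support of passive time-multiplexed networks, continuing the spectral approach of Ref. [9]. Neither determines the readout order of a fixed parametric loop.

We strengthen all three clauses of Soh's theorem at fixed $r$, and we prove matching lower bounds on order and shots. The starting point is that a squeezer moves the measured moment exactly along the pump direction. The history affects only the length of that step, and a polynomial can divide the length out.

## II. Results

### A. The machine

We use the reduced single-loop model of Ref. [1]. Inputs $s=(s_t)_{t\le0}$ lie in $\mathcal U=[-s_{\max},s_{\max}]^{\mathbb Z_{\le0}}$, with the product topology. The fading-memory functionals form $C(\mathcal U)$, with the uniform norm. A *mask* is any sequence of phases $\varphi_t$. The pump angle is $\theta_t=\varphi_t+\beta s_t$, and $z_t=e^{i\theta_t}$.

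The state $v=(m,J)$ consists of the reading $m=\langle\hat a^2\rangle$ and the unmeasured energy $J=\langle\hat a^\dagger\hat a\rangle+\frac12$. One squeeze followed by loss gives

$$
\begin{aligned}
m_t&=\eta\left[\cosh^2r\;m_{t-1}+z_t^2\sinh^2r\;\bar m_{t-1}-z_t\sinh2r\;J_{t-1}\right],\\
J_t&=\eta\left[\cosh2r\;J_{t-1}-\sinh2r\;\mathrm{Re}(\bar z_tm_{t-1})\right]+b,
\end{aligned}\tag{1}
$$

where $b=(1-\eta)/2$. As in Ref. [1], we assume

$$r>0,\qquad 0<\bar\rho:=\eta e^{2r}<1,\qquad 0<a:=\beta s_{\max}<\pi .$$

Put $v_\infty=b/(1-\bar\rho)$. Positive constants such as $c$, $C$ and $\epsilon_0\le\frac12$ depend only on $(r,\eta,a)$.

### B. Exact reachability at fixed squeezing

A *pattern* is a finitely supported integer sequence $n$, and its *character* is $E_n(s)=\prod_te^{i\beta n_ts_t}$. Define the running charge, the charge and the height by

$$P_t(n)=\sum_{j\le t}n_j,\qquad q(n)=P_0(n),\qquad h(n)=\max_t|P_t(n)|.$$

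Let $d(n)$ be the least integer $d\ge h(n)$ with $d\equiv q(n)\pmod 2$.

The *frozen class* $\mathcal A_D^\varphi$ is the closure of the polynomials of total degree at most $D$ in finitely many readings $m_t,\bar m_t$, all taken with the mask $\varphi$. The *ensemble class* $\mathcal A_D$ is defined likewise, but each polynomial may use finitely many masks of its choice. In both classes $r$ is fixed.

#### 1. The structure lemma

**Lemma 1 (Structure of one step).**

**(a) State space.** *Equation (1) has a unique bounded solution. It lies in the compact set*

$$\Omega=\Big\{(m,J):J\ge\sqrt{\tfrac14+|m|^2},\ \ J+|m|\le v_\infty\Big\},$$

*and $|m_t(\theta)-m_t(\theta')|\le2v_\infty\sum_{j\le t}\bar\rho^{\,t-j+1}|\theta_j-\theta_j'|$.*

**(b) Exact inversion.** *With $u_-=\eta\sinh r$ and $u_+=\eta v_\infty\sinh2r$,*

$$\eta m_{t-1}-m_t=u_t\,e^{i\theta_t},\qquad u_-\le u_t\le u_+ .\tag{2}$$

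**(c) A blind pair.** *Fix $v_{t-1}=(m,J)\in\Omega$ with $m\neq0$. Define $\lambda>1$ by $\lambda+\lambda^{-1}=2J\coth r/|m|$. Regarded as Laurent polynomials in $z_t$, each of $m_t$, $\bar m_t$ and $J_t$ takes equal values at the two points $z_\pm=\lambda^{\pm1}m/|m|$.*

Reference [1] also uses a two-tap filter, with tap $\eta\cosh^2r$, which inverts the dynamics to leading order in $r$. The tap $\eta$ makes the phase exact.

**Lemma 2 (The walk law).** *There are mask-independent coefficients with*

$$m_t=\sum_n\alpha_{t,n}\,e^{in\cdot\varphi}E_n,\qquad\sum_n|\alpha_{t,n}|\le v_\infty .$$

*Moreover, $\alpha_{t,n}\ne0$ if and only if $n$ vanishes after slot $t$ and $q(n)=h(n)=1$.*

This is Soh's walk expansion, with its support identified exactly. All proofs are in the Supplementary Information.

#### 2. Main theorem

Let $D^\varphi(n,\epsilon)$ be the least $D$ with $\operatorname{dist}(E_n,\mathcal A_D^\varphi)\le\epsilon$. Let $\tau_N(a)$ be the least uniform norm of a monic polynomial of degree $N$ on the arc $\{e^{i\chi}:|\chi|\le a\}$.

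**Theorem 1 (Reachability at fixed squeezing).**

**(I) Exact reach.** *For every $D\ge0$,*

$$\mathcal A_D=\overline{\operatorname{span}}\{E_n:d(n)\le D\}.$$

*Pooling readings from different stable squeeze strengths does not enlarge this class.*

**(II) Universality of one mask, at optimal order.** *For every mask $\varphi$, the union $\bigcup_D\mathcal A_D^\varphi$ is dense in $C(\mathcal U)$. For every $n\ne0$ and $0<\epsilon\le\epsilon_0$,*

$$c\Big(\|n\|_1+\log\frac1\epsilon\Big)\le D^\varphi(n,\epsilon)\le C\Big(\|n\|_1+\log\frac1\epsilon\Big).\tag{3}$$

*In particular, no frozen class contains a nonconstant character.*

**(III) No-go with optimal gap.** *If $d(n)>D$, then $E_n\notin\mathcal A_D$. If $|P_t(n)|=D+1$ for some $t$, as happens when $q(n)=D+1$, then*

$$\operatorname{dist}(E_n,\mathcal A_D)\ge\tau_{2D+1}(a)\ge\sin^{2D+1}(a/2).\tag{4}$$

*The first inequality is an equality for $E_n=e^{i(D+1)\beta s_t}$.*

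The constants in (3) are independent of the mask and of the lags that $n$ involves.

The gap proved in Ref. [1] is $\delta(D,a)=\prod_{j=1}^N\sin(ja/4N)$ with $N=2D+1$. This is at most $N!\,(a/4N)^N$, so (4) improves it by a factor exponential in $D$. At the encoding depth $a=1$ used there:

| $D$ | Bound of Ref. [1] | $\sin^{2D+1}(a/2)$ |
|---|---|---|
| 1 | $3.4\times10^{-3}$ | $0.110$ |
| 2 | $3.7\times10^{-5}$ | $0.0253$ |

*A correction.* Reference [1] calls a pattern admissible if $q(n)=1$, all $|n_t|\le2$, and its latest nonzero entry is positive. Its clause (I) asserts that every sum of $D$ admissible patterns is reached at order $D$. The pattern $n^*=(\dots,0,2,-2,1)$ is admissible, but $Dn^*$ has height $2D$. That assertion therefore fails for every $D\ge1$. The faulty step is the claim, in Theorem S1 of Ref. [1], that every admissible pattern has a nonzero walk coefficient. The needed confinement of the running charge appears in Fig. 3 of that paper, but not in its definition.

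#### 3. Register and resource consequences

**Corollary 1 (No finite apparatus has the full reach).** *Consider any causal machine that returns a bounded number of complex readings per input symbol. For no $D$ does its order-$D$ class contain $\mathcal A_1$.*

This covers every fixed finite ensemble of masks, on the single loop or on the multimode register of Ref. [1].

For the next result, each reading is averaged over $B$ shots. Here $\sigma_{\rm eff}$ is the deviation per shot and $\mu_T$ is the transduction gain (Methods).

**Theorem 2 (Optimal shot cost).** *Fix any mask, $n\ne0$ and $0<\epsilon\le\epsilon_0$, and put*

$$B_*=\Big(\frac{\sigma_{\rm eff}}{\mu_T}\Big)^2\frac{\|n\|_2^2}{\epsilon^2}.$$

*If $B\ge CB_*$, a polynomial of order at most $C(\|n\|_1+\log(1/\epsilon))$ in the noisy readings estimates $E_n$ with RMS error at most $\epsilon$ at every input. If $B<cB_*$, no estimator based on the whole record does so.*

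With $k=\|n\|_1$, Corollary 5 of Ref. [1] has the factor $k^3(1+v_\infty)^{3(k-1)}\epsilon^{-3}$. It uses order $k$ and retunes $r$ as $\epsilon$ decreases. Theorem 2 uses a higher order, keeps $r$ fixed, and reduces the factor to at most $k^2\epsilon^{-2}$.

### C. Why the two orders differ

Since $\|n\|_1=\sum_t|P_t-P_{t-1}|$, both orders can be read from the path of the running charge. With free masks, the order is essentially the *height* of this path. With one mask, it is proportional to the *total variation*. The alternating pattern $(1,-1,\dots,-1,1)$ of length $k$ has order one in the first case and needs order proportional to $k$ in the second.

The reason is that the loop has only three real state variables. Within a short block, the input can change a character's phase while leaving the outgoing state unchanged. Each reading then sees at most one block, so the readout itself must multiply the blocks together.

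## III. Discussion

Weak squeezing and mask multiplexing are both unnecessary for universality. Multiplexing does lower the order, by an unbounded factor, but the full reduction needs unboundedly many masks.

*Scope of the claims.* Theorems 1 and 2 concern the single-loop model with a readout that combines readings from different slots. This is the setting of the main theorem of Ref. [1]. We have not optimized $c$ and $C$. The multimode register of Ref. [1] is read after an interferometer, so (2) does not apply directly to its readings. We do not settle its universality with one mask.

## IV. Methods

### A. Measurement model

The detector returns $\hat m_t=m_t+\zeta_t$ with

$$\mathbb E|\zeta_t|^2=\nu^2:=\sigma_{\rm eff}^2/(\mu_T^2B),$$

as in the budget analysis of Ref. [1]. We take the $\zeta_t$ to be independent, centered, circular complex Gaussians. Only Theorem 2 uses this model.

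### B. Quoted results

*Chebyshev constants.* The arc in Sec. II B has capacity $\sin(a/2)$, so Szegő's inequality gives $\tau_N(a)\ge\sin^N(a/2)$. Thiran and Detaille [10] showed that $\tau_N(a)/\sin^N(a/2)\to1+\cos(a/2)$. See Eqs. (1.2) and (3.14) of Ref. [11].

*Bernstein–Walsh inequality* [12]. For an arc $\Gamma$ and $R>0$ there is $\Lambda_0$ such that $|F(z)|\le\Lambda_0^{\deg F}\max_\Gamma|F|$ for every polynomial $F$ and all $|z|\le R$.

*Bézout's inequality* [13]. The number of isolated solutions of $N$ polynomial equations in $\mathbb C^N$ is at most the product of their degrees.

*Pinsker's inequality* [14]. Total variation distance and relative entropy satisfy $2\,\mathrm{TV}^2\le\mathrm{KL}$.

# Supplementary Information

## S1. Proofs of the reachability theorem

### A. Reader's guide

Clauses (I) and (III) use the walk law. The upper bound in clause (II) uses exact inversion. Its two lower bounds use closed input excursions and the blind pair.

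Write (1) as $v_t=\eta S_{\theta_t}v_{t-1}+(0,b)$ on $\mathbb C\times\mathbb R\cong\mathbb R^3$. Then $S_\theta=R_\theta S_0R_{-\theta}$, where $R_\theta(m,J)=(e^{i\theta}m,J)$. With $m=x+iy$,

$$S_0(x,y,J)=(x\cosh2r-J\sinh2r,\ y,\ J\cosh2r-x\sinh2r).\tag{S1}$$

Thus $S_\theta$ is a Lorentz boost. It preserves $Q(v)=J^2-|m|^2$ and the cone $J>|m|$.

In the coordinates $(m,\bar m,J)$, the matrix of $\eta S_\theta$ is denoted $T(\theta)$. Give these three channels the charges $1,-1,0$. By (1), the entry from charge $\gamma'$ to charge $\gamma$ is a nonzero real constant times $e^{i(\gamma-\gamma')\theta}$. Every absolute row sum equals $\bar\rho$.

Throughout, $k=\|n\|_1$ and $a'=\min(a,\pi/2)$.

### B. Proof of the structure lemma

**(a)** Each step contracts the maximum norm by $\bar\rho$. So the bounded solution is unique, and it is the limit of orbits started from the vacuum $(0,\frac12)$ in the remote past.

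The set $\{J\ge\sqrt{1/4+|m|^2}\}$ is convex and boost invariant. Each step is a convex combination of a boosted state and the vacuum, so it preserves this set. Also $J_t+|m_t|\le\bar\rho(J_{t-1}+|m_{t-1}|)+b$. Hence $\Omega$ is invariant, and it contains the vacuum.

The Lipschitz bound follows by iterating the difference of two solutions, using $\|T(\theta)-T(\theta')\|_\infty\le2\bar\rho|\theta-\theta'|$.

**(b)** With $v_{t-1}=(m,J)$, set

$$u(z)=\eta\left[J\sinh2r-(m/z+\bar mz)\sinh^2r\right].$$

Using $\cosh^2r=1+\sinh^2r$ and $\cosh2r=2\cosh^2r-1$, Eq. (1) becomes, at $z=z_t$,

$$m_t=\eta m-zu(z),\qquad\bar m_t=\eta\bar m-u(z)/z,\qquad J_t=u(z)\coth r-\eta J+b.\tag{S2}$$

For $|z|=1$ the number $u(z)$ is real, and

$$u(z)\ge2\eta\sinh r\,(J\cosh r-|m|\sinh r)\ge2\eta\sinh r\sqrt{Q(m,J)}\ge u_- .$$

The middle step uses $(J\cosh r-|m|\sinh r)^2=Q+(J\sinh r-|m|\cosh r)^2$. In the other direction, $u(z)\le\eta(J+|m|)\sinh2r\le u_+$.

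**(c)** At $z_\pm$ we have $m/z+\bar mz=|m|(\lambda+\lambda^{-1})$, so $u(z_\pm)=0$. At both points, (S2) gives $(\eta m,\eta\bar m,b-\eta J)$. ∎

### C. Proof of the walk law

Unrolling the recursion gives

$$(m_t,\bar m_t,J_t)^\top=\sum_{j\le t}T(\theta_t)\cdots T(\theta_{j+1})\,(0,0,b)^\top .$$

Expand the first component over channel paths $\gamma_j=0,\gamma_{j+1},\dots,\gamma_t=1$. By the row sums, the absolute values of all terms add up to at most $v_\infty$.

A path contributes a multiple of $e^{in\cdot\theta}$ with $n_i=\gamma_i-\gamma_{i-1}$, so that $P_i(n)=\gamma_i$. The patterns that occur are therefore exactly those in the lemma.

A pattern determines its path, except for the time spent initially in channel $0$. Summing over this time gives the positive factor $b/(1-\eta\cosh2r)$. It multiplies a product of nonzero entries, so nothing cancels. ∎

A product of $d$ readings or conjugate readings now expands absolutely in characters with $h(n)\le d$ and $q(n)\equiv d\pmod2$. This holds even if the factors come from different masks and squeeze strengths. Hence

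$$\mathcal A_D\subseteq\overline{\operatorname{span}}\{E_n:d(n)\le D\}.\tag{S3}$$

### D. Proof of clause (III): shifting only the past

*Idea.* Shifting all inputs up to slot $t$ exposes the running charge $P_t$. This refines the global shift used in Ref. [1].

Set $\beta s_j=\chi$ for $j\le t$ and $\beta s_j=\psi$ for $j>t$, with $|\chi|,|\psi|\le a$. Each character $E_{n'}$ restricts to

$$e^{iP_t(n')(\chi-\psi)+iq(n')\psi}.$$

By (S3), $\mathcal A_D$ restricts into the span of those exponentials that have $d(n')\le D$. This span is finite dimensional and hence closed.

*Step 1: exclusion.* Suppose $d(n)>D$, and choose $t$ with $|P_t(n)|=h(n)$. Any $n'$ with the same pair $(P_t,q)$ has $d(n')\ge d(n)>D$. Distinct exponentials are linearly independent on a square, so $E_n\notin\mathcal A_D$.

*Step 2: the gap.* Suppose $P_t(n)=D+1$. The other sign follows by conjugation. At $\psi=0$, each $f\in\mathcal A_D$ is a trigonometric polynomial of degree at most $D$ in $\chi$. So $e^{iD\chi}(E_n-f)$ is a monic polynomial of degree $2D+1$ in $e^{i\chi}$. This proves (4).

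*Step 3: equality.* By clause (I), proved independently in Sec. H, $\mathcal A_D$ contains $e^{ij\beta s_t}$ for $|j|\le D$. For the target $e^{i(D+1)\beta s_t}$, every monic polynomial of degree $2D+1$ therefore arises from an $f$ that depends only on $s_t$. Choose the extremal polynomial. ∎

### E. Proof of clause (II), upper bound: dividing out the length

*Idea.* We normalize the steps in (2) by a binomial series, truncated in total degree over all slots at once.

Put $\omega=u_-/(2u_+)$ and

$$w_t=e^{-i\varphi_t}\,\frac{\eta m_{t-1}-m_t}{2u_+}.$$

By (2), $w_t=|w_t|e^{i\beta s_t}$ with $\omega\le|w_t|\le\frac12$. Products and maxima below run over the support of $n$.

Let $\xi_t=1-|w_t|^2$, and expand

$$\prod_t(1-x\xi_t)^{-|n_t|/2}=\sum_{j\ge0}H_j(\xi)\,x^j .$$

Each $H_j$ is a homogeneous polynomial of degree $j$ with nonnegative coefficients. Define

$$F_\ell(w)=\prod_{n_t>0}w_t^{\,n_t}\prod_{n_t<0}\bar w_t^{\,|n_t|}\ \sum_{j=0}^{\ell}H_j(\xi).$$

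This is a polynomial of degree at most $k+2\ell$ in the readings. The untruncated series equals $\prod_t(w_t/|w_t|)^{n_t}$.

Suppose that $\omega/2\le|w_t|\le1$ for all $t$, and take $x=1+\omega^2/8$. Then $1-x\xi_t\ge(1-\xi_t)/2$, so

$$\Big|F_\ell(w)-\prod_t\Big(\frac{w_t}{|w_t|}\Big)^{n_t}\Big|\le x^{-\ell}\prod_t\Big(\frac{1-\xi_t}{1-x\xi_t}\Big)^{|n_t|/2}\le2^{k/2}x^{-\ell}.\tag{S4}$$

Choosing $\ell=\lceil\log(2^{k/2}/\epsilon)/\log x\rceil$ proves the upper bound in (3).

The characters span a unital algebra that is closed under conjugation. It separates points because $a<\pi$. Density follows from the Stone–Weierstrass theorem. ∎

### F. Proof of clause (II), lower bound: closed excursions and the blind pair

*Idea.* We restrict the input to a product of curves on which the target factorizes and each reading depends on only one factor. The problem then resembles the degree bound for parity [15], and we treat it with a graded form of the Hoeffding decomposition [16]. The blind pair supplies the logarithm.

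**Lemma S1 (Three slots steer the state).** *For any initial state $v_0$ with $J>|m|$, the Jacobian determinant of $(\theta_1,\theta_2,\theta_3)\mapsto v_3$ is a nonzero trigonometric polynomial.*

*Proof.* Let $X_\theta=S_\theta^{-1}\partial_\theta S_\theta$. Since boosts preserve $Q$, the vector $X_\theta v$ lies in the plane $\ker dQ_v$. By (S1), its $m$-component is

$$i\left[(\cosh2r-1)\,m-e^{i\theta}J\sinh2r\right].$$

This traces a nondegenerate circle. Hence the vectors $X_\theta v$ span $\ker dQ_v$ as $\theta$ varies.

The reading $m_1$ is a nonconstant trigonometric polynomial in $\theta_1$. Fix $\theta_1$ with $m_1\ne0$ and $\partial_1v_1\ne0$. The vectors

$$\partial_1v_2=\eta S_{\theta_2}\partial_1v_1,\qquad\partial_2v_2=\eta S_{\theta_2}X_{\theta_2}v_1$$

are independent for some $\theta_2$, and hence for all but finitely many modulo $2\pi$. Moreover,

$$Q(v_2)=\eta^2Q(v_1)+2\eta b\left[J_1\cosh2r-\mathrm{Re}(e^{-i\theta_2}m_1)\sinh2r\right]+b^2$$

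is nonconstant in $\theta_2$. So we can fix $\theta_2$ such that the two vectors span a plane $\Pi\ne\ker dQ_{v_2}$.

Finally, choose $\theta_3$ with $X_{\theta_3}v_2\notin\Pi$. The three partial derivatives of $v_3$ are the images of three independent vectors under the invertible map $\eta S_{\theta_3}$. ∎

**Lemma S2 (Closed excursions).** *There is $\delta>0$, depending only on $(r,\eta,a)$, with the following property. Take seven consecutive slots, labelled $-3,\dots,3$, with any mask and any incoming state $v\in\Omega$. Let $p=(p_0,\dots,p_3)\in\mathbb R^4$ with $p_0\ne0$. Then there is a real-analytic curve $\theta(y)$, $|y|\le\delta|p_0|$, with $|\theta_j-\varphi_j|<a$, such that:*

1. *The angles $\theta_{-3},\theta_{-2},\theta_{-1}$ and the outgoing state $v_3$ are constant.*
2. *$\sum_{j=0}^3p_j\theta_j(y)=y+\mathrm{const}$.*
3. *A real polynomial of degree at most $d$ in the real and imaginary parts of the seven readings either vanishes on the whole curve or has at most $Zd$ zeros on it, where $Z=2^{16}$.*

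*Proof.* Let $\Psi(v';\vartheta)$ be the state reached from $v'\in\mathbb R^3$ under the four angles $\vartheta=(\theta_0,\dots,\theta_3)$. Put

$$W_p(v',\vartheta)=\det\frac{\partial(p\cdot\vartheta,\ \Psi)}{\partial\vartheta}.$$

This is linear in $p$ and analytic on all of $\mathbb R^3\times\mathbb R^4$.

*Nondegeneracy.* Evaluate at the unphysical state $v'=0$. The first step sends it to $(0,b)$ for every $\theta_0$, so $\partial_0\Psi=0$. Thus $W_p(0,\cdot)$ is $p_0$ times the determinant of Lemma S1 with initial state $(0,b)$. It follows that the subspace

$$\mathcal K=\{p:W_p\equiv0\}$$

is contained in $\{p_0=0\}$.

Let $p$ be a unit vector in $\mathcal K^\perp$. By Lemma S1, as the first three angles vary over their open ranges, the state $v'=v_{-1}$ covers an open set. Since $W_p$ is analytic and not identically zero, there is a choice $\theta^*$ of all seven angles in their open ranges at which $W_p\ne0$.

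*Uniformity.* Keep the first three angles at their values in $\theta^*$. The implicit function theorem solves

$$\Psi(v';\vartheta)=\Psi(v';\vartheta^*),\qquad p\cdot(\vartheta-\vartheta^*)=y$$

analytically for small $|y|$, within the allowed ranges and with $W_p\ne0$. If the offsets $\theta^*-\varphi$ are held fixed, one interval of $y$ works for all nearby $(p,v,\varphi)$. These parameters range over a compact set, the product of a sphere, $\Omega$ and a seven-torus. A finite cover gives one $\delta$ for all of them.

For general $p$, write $p=p'+p''$ with $p'\in\mathcal K^\perp$ and $p''\in\mathcal K$. Since $p'_0=p_0$, we have $|p'|\ge|p_0|$. Use the curve for $p'/|p'|$. Along it, $\partial\Psi/\partial\vartheta$ has rank three and $W_{p''}=0$. So $p''$ lies in the row space of $\partial\Psi/\partial\vartheta$, and $p''\cdot\vartheta$ is constant. Rescaling $y$ by $|p'|$ gives properties 1 and 2.

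*Counting zeros.* Use the eight variables $\cos\theta_j,\sin\theta_j$ for $0\le j\le3$. The curve embeds in this space, by property 2 and $a<\pi$. It satisfies four circle equations of degree 2 and three state equations of degree at most 8.

These seven equations have Jacobian rank seven along the curve. Their complex solution set is therefore locally the complexification of the curve. The given polynomial has degree at most $8d$ in the eight variables. Unless it vanishes identically on the curve, each of its zeros is an isolated complex solution of eight equations. Bézout's inequality bounds their number by $2^4\cdot8^3\cdot8d=Zd$. ∎

*Step 1: independent blocks.* Choose a residue class modulo 7 whose intersection $\mathcal T$ with the support of $n$ satisfies

$$k':=\sum_{t\in\mathcal T}|n_t|\ge k/7 .$$

The blocks $\{t-3,\dots,t+3\}$ for $t\in\mathcal T$ are disjoint. If a block extends past slot 0, append dummy slots with $n_j=0$. By causality, these affect neither the target nor any readout.

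Set all inputs outside the blocks to zero. Apply Lemma S2 to the blocks in time order, with $p=(n_t,\dots,n_{t+3})$. By property 1, each incoming state is independent of the earlier curve parameters. We obtain a family of inputs with independent parameters

$$y_t\in[-Y_t,Y_t],\qquad Y_t=\delta|n_t|\ge\delta .$$

On this family, each reading depends on at most one $y_t$. The target $E_n$ is a unimodular constant times $\prod_te^{iy_t}$. Give each interval its uniform probability measure.

*Step 2: one block.* Let $\mathcal P_{t,d}\subset L^2[-Y_t,Y_t]$ consist of the polynomials of degree at most $d$ in the readings of block $t$ and their conjugates. Put

$$c_1=\frac{\delta}{4\pi Z},\qquad c_2=\min\Big\{\frac1{16},\ 1-\sup_{Y\ge\delta}\frac{\sin^2Y}{Y^2}\Big\}>0 .$$

We claim that

$$\operatorname{dist}_{L^2}^2(e^{iy},\mathcal P_{t,d})\ge c_2\qquad\text{whenever }d\le c_1|n_t| .\tag{S5}$$

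Write $Y=Y_t$. If $Y<\pi$, then $d=0$, and the squared distance is $1-\sin^2Y/Y^2$.

Otherwise $[-Y,Y]$ contains at least $Y/(2\pi)$ disjoint open intervals of length $2\pi$. For $f\in\mathcal P_{t,d}$, the function $\mathrm{Re}f$ either vanishes identically or has at most $Zd\le Y/(4\pi)$ zeros. It therefore does not change sign on at least $Y/(4\pi)$ of these intervals. On each of them, $\int|\cos y-\mathrm{Re}f|^2dy\ge\pi/2$. Summing and dividing by $2Y$ gives $1/16$, which proves (S5).

*Step 3: the degrees add.* Set $\mathcal P_{t,-1}=\{0\}$ and $\mathcal H_{t,d}=\mathcal P_{t,d}\ominus\mathcal P_{t,d-1}$. Let $\mathcal H_{t,\infty}$ be the orthogonal complement of all these spaces. By Step 1, every $f\in\mathcal A_D^\varphi$ restricts into the finite-dimensional space

$$\bigoplus_{\sum_td_t\le D}\ \bigotimes_{t\in\mathcal T}\mathcal H_{t,d_t}.$$

Let $\Delta_t$ be independent random variables, where $\Pr(\Delta_t=d)$ is the squared norm of the projection of $e^{iy}$ onto $\mathcal H_{t,d}$. Since the target is a tensor product, orthogonality gives

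$$\|E_n-f\|_\infty^2\ge\Pr\Big(\sum_t\Delta_t>D\Big).$$

Let $V=\sum_tc_1|n_t|\,\mathbf 1[\Delta_t>c_1|n_t|]$. Then $V\le\sum_t\Delta_t$ and $0\le V\le c_1k'$. By (S5), $\mathbb EV\ge c_1c_2k'$. Hence $\Pr(V>c_1c_2k'/2)\ge c_2/2$. With $c_3=c_1c_2/14$, we obtain

$$\operatorname{dist}(E_n,\mathcal A_D^\varphi)\ge\sqrt{c_2/2}\qquad\text{whenever }D\le c_3k .\tag{S6}$$

*Step 4: the blind pair.* Choose $t$ with $n_t\ne0$, and set all inputs other than $s_{t-1}$ and $s_t$ to zero. By (2), the two choices $\beta s_{t-1}=\pm a'$ give values of $m_{t-1}$ at least $2u_-\sin a'$ apart. Fix a choice with $|m_{t-1}|\ge u_-\sin a'$. The number $\lambda$ of Lemma 1(c) then satisfies

$$\lambda\le\frac{2v_\infty\coth r}{u_-\sin a'},\qquad\lambda-\lambda^{-1}\ge\frac2{\sinh r}.$$

The second bound follows from $\lambda+\lambda^{-1}\ge2\coth r$.

Now vary only $z=z_t$. Earlier readings are constant, and later readings are affine in $(m_t,\bar m_t,J_t)$. So every order-$D$ readout is a Laurent polynomial $f(z)$ with exponents in $[-2D,2D]$ and

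$$f(z_+)=f(z_-).$$

Such Laurent polynomials form a finite-dimensional space, so the same holds for every $f\in\mathcal A_D^\varphi$.

The target is a unimodular multiple of $z^{n_t}$. The error $g=E_n-f$ therefore satisfies

$$|g(z_+)-g(z_-)|=\lambda^{|n_t|}-\lambda^{-|n_t|}\ge\frac2{\sinh r}.$$

Put $G=\max(2D,|n_t|)$, and apply the Bernstein–Walsh inequality to the polynomial $z^Gg(z)$. Since $\lambda$ is bounded and the mask only rotates the arc, we get $|g(z_\pm)|\le\Lambda^G\|g\|_\infty$ for some $\Lambda=\Lambda(r,\eta,a)>1$. Thus

$$\operatorname{dist}(E_n,\mathcal A_D^\varphi)\ge\frac{\Lambda^{-G}}{\sinh r}.\tag{S7}$$

*Step 5: assembly.* Take $\epsilon_0<\min(\sqrt{c_2/2},\ \sinh^{-2}r)$, and suppose that the distance is at most $\epsilon\le\epsilon_0$. By (S6), $D>c_3k$. Hence $G\le D\max(2,1/c_3)$. By (S7), $\Lambda^G\ge\epsilon^{-1/2}$, so $D\ge c_4\log(1/\epsilon)$. Averaging the two bounds on $D$ proves the lower bound in (3). ∎

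### G. Budgeted universality: proof of Theorem 2

*Idea.* Phase errors are centered and almost independent, so they add in quadrature. Gaussian tails control the growth of the polynomial outside its range of accuracy. The converse is Le Cam's two-point argument [14].

*Step 1: phase noise.* The measured steps are $\hat w_t=w_t+e_t$. Here $e_t$ is a circular Gaussian with

$$\mathbb E|e_t|^2=\varsigma^2=(1+\eta^2)\nu^2/(4u_+^2).$$

Let $\psi_t$ be the principal argument of $\hat w_t/w_t$. Its distribution is symmetric about zero. Treating the cases $|e_t|<|w_t|$ and $|e_t|\ge|w_t|$ separately gives $|\psi_t|\le\pi|e_t|/\omega$.

The $\psi_t$ at even slots are independent, and so are those at odd slots. Hence $\hat E=\prod_t(\hat w_t/|\hat w_t|)^{n_t}$ satisfies

$$\mathbb E|\hat E-E_n|^2\le\mathbb E\Big(\sum_tn_t\psi_t\Big)^2\le\frac{2\pi^2\varsigma^2\|n\|_2^2}{\omega^2}.\tag{S8}$$

*Step 2: the polynomial estimator.* Take the least $\ell$ for which the right side of (S4) is at most $\epsilon/3$, and put $D=k+2\ell$. Let $\mathcal B$ be the event that $|e_t|>\omega/2$ for some $t$ in the support of $n$. Then

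$$\Pr(\mathcal B)\le k\,e^{-\omega^2/(4\varsigma^2)},$$

and $|F_\ell(\hat w)-\hat E|\le\epsilon/3$ outside $\mathcal B$.

Let $M=\max(1,\max_t|\hat w_t|)$. Evaluating the generating function at $x=\frac12$ gives $\sum_{j\le\ell}H_j(1,\dots,1)\le2^{\ell+k/2}$. Since $|1-|\hat w_t|^2|\le M^2$, it follows that $|F_\ell(\hat w)|\le(\sqrt2M)^D$.

Also $M\le\max_t\exp|e_t|^2$, because $\frac12+x\le\exp x^2$ for all real $x$. If $8D\varsigma^2\le1$, then

$$\mathbb EM^{4D}\le\frac{k}{1-4D\varsigma^2}\le2k .$$

The Cauchy–Schwarz inequality now yields

$$\mathbb E\left[\mathbf 1_{\mathcal B}\,|F_\ell(\hat w)-\hat E|^2\right]\le6k\,2^De^{-\omega^2/(8\varsigma^2)}.\tag{S9}$$

Put $A=\|n\|_2^2/\epsilon^2\ge1$. Since $n$ has integer entries, $k\le\epsilon^2A$, and so $D\le C_1A$. Suppose that $\varsigma^{-2}\ge C_2A$, with $C_2$ sufficiently large. Then $8D\varsigma^2\le1$, and (S8) and (S9) are each at most $\epsilon^2/9$. The three contributions give RMS error at most $\epsilon$. This condition on $\varsigma$ has the form $B\ge CB_*$.

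*Step 3: the converse.* Decrease $\epsilon_0$ so that $2\epsilon_0\le\sin a'$. Put $\kappa=\arcsin2\epsilon\le\pi\epsilon$, and define

$$\beta s^\pm=\pm\kappa\,n/\|n\|_2^2 .$$

Both inputs lie in $\mathcal U$, and $E_n(s^\pm)=e^{\pm i\kappa}$.

Let $L=2v_\infty\bar\rho/(1-\bar\rho)$. By Lemma 1(a) and Young's inequality, the laws of the two records satisfy

$$\mathrm{KL}=\nu^{-2}\sum_t|m_t(s^+)-m_t(s^-)|^2\le\frac{4\pi^2L^2\epsilon^2}{\nu^2\|n\|_2^2}.$$

For any complex number, the average of its squared distances to $e^{i\kappa}$ and $e^{-i\kappa}$ is at least $\sin^2\kappa=4\epsilon^2$. Integrating against the minimum of the two laws shows that every estimator has worst-case mean squared error at least $4\epsilon^2(1-\mathrm{TV})$.

RMS error at most $\epsilon$ therefore forces $\mathrm{TV}\ge\frac34$. Pinsker's inequality then gives $\mathrm{KL}\ge1$, so $B\ge B_*/(4\pi^2L^2)$. ∎

### H. Proof of clause (I): averaging over masks

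*Idea.* Fourier averaging over masks isolates one walk. Reference [1] averages over a finite window and suppresses the remainder by letting $r\to0$. Averaging over all slots makes that limit unnecessary.

The upper inclusion, including the statement about pooled squeeze strengths, is (S3).

*Step 1: one walk.* Suppose that $q(n)=h(n)=1$, so that $\alpha_{0,n}\ne0$. Draw $K$ masks $\varphi^{(1)},\dots,\varphi^{(K)}$ with independent uniform phases, and set

$$f=\frac1{K\alpha_{0,n}}\sum_{j=1}^Ke^{-in\cdot\varphi^{(j)}}\,m_0^{\varphi^{(j)}} .$$

By Lemma 2,

$$f-E_n=\sum_{n'\ne n}\frac{\alpha_{0,n'}}{\alpha_{0,n}}\Big[\frac1K\sum_{j=1}^Ke^{i(n'-n)\cdot\varphi^{(j)}}\Big]E_{n'} .$$

Each bracket has mean square $1/K$, so

$$\mathbb E\|f-E_n\|_\infty\le\frac{v_\infty}{|\alpha_{0,n}|\sqrt K}.$$

Letting $K\to\infty$ shows that $E_n\in\mathcal A_1$. Conjugation gives $E_{-n}\in\mathcal A_1$.

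*Step 2: splitting a path into walks.* Let $d=d(n)\ge1$. For each $t<0$, write $P_t(n)$ as a sum of $d$ numbers $\gamma_t^{(j)}\in\{-1,0,1\}$, taking all of them zero when $P_t(n)=0$. By the parity condition, $P_0(n)$ is a sum of $d$ signs $\gamma_0^{(j)}$.

The patterns $n_t^{(j)}=\gamma_t^{(j)}-\gamma_{t-1}^{(j)}$ are finitely supported, have height one and charge $\pm1$, and sum to $n$. By Step 1, $E_n=\prod_jE_{n^{(j)}}\in\mathcal A_d$. ∎

### I. Proof of Corollary 1

Suppose the machine returns at most $K$ complex readings per symbol. Freeze all but the last $L$ inputs. By causality, at most $KL$ readings vary. The order-$D$ class therefore restricts to a space of dimension at most $\binom{2KL+D}{D}$, which is polynomial in $L$.

By clause (I), $\mathcal A_1$ contains $3^{L-1}$ linearly independent characters supported in that window. There is one for each choice of $P_t\in\{-1,0,1\}$ at the first $L-1$ slots, with $P_0=1$. For large $L$, this number exceeds the dimension bound. ∎

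## References

[1] D. Soh, *A charge selection rule fixes what a squeezed-light reservoir computer can compute and afford*, arXiv:2608.19668 (2026).

[2] S. Boyd and L. O. Chua, *Fading memory and the problem of approximating nonlinear operators with Volterra series*, IEEE Trans. Circuits Syst. **32**, 1150 (1985).

[3] L. Grigoryeva and J.-P. Ortega, *Universal discrete-time reservoir computers with stochastic inputs and linear readouts using non-homogeneous state-affine systems*, arXiv:1712.00754.

[4] J. Nokkala *et al.*, *Gaussian states of continuous-variable quantum systems provide universal and versatile reservoir computing*, Commun. Phys. **4**, 53 (2021).

[5] I. Paparelle *et al.*, *Experimental memory control in continuous variable optical quantum reservoir computing*, arXiv:2506.07279.

[6] F. Hu *et al.*, *Tackling sampling noise in physical systems for machine learning applications: Fundamental limits and eigentasks*, Phys. Rev. X **13**, 041020 (2023).

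[7] R. Martínez-Peña and J.-P. Ortega, *Input-dependence in quantum reservoir computing*, arXiv:2412.08322.

[8] Y. Zhang, T. Zhou, Y. Jiang, T. Chen, and H. Tang, *An exact polynomial task–risk bridge for time-multiplexed photonic quantum reservoirs*, arXiv:2609.35243 (2026).

[9] M. Schuld, R. Sweke, and J. J. Meyer, *Effect of data encoding on the expressive power of variational quantum-machine-learning models*, Phys. Rev. A **103**, 032430 (2021).

[10] J.-P. Thiran and C. Detaille, *Chebyshev polynomials on circular arcs in the complex plane*, in *Progress in Approximation Theory* (Academic Press, 1991), p. 771.

[11] J. S. Christiansen, B. Simon, and M. Zinchenko, *Widom factors and Szegő–Widom asymptotics, a review*, arXiv:2112.06450.

[12] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995), Sec. 5.5.

[13] W. Fulton, *Intersection Theory*, 2nd ed. (Springer, 1998), Sec. 12.3.

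[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009), Chap. 2.

[15] M. Minsky and S. Papert, *Perceptrons* (MIT Press, 1969).

[16] W. Hoeffding, *A class of statistics with asymptotically normal distribution*, Ann. Math. Stat. **19**, 293 (1948).
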